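\documentclass[11pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{Popescu's refinement of the Brascamp-Lieb inequality to all orders in one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Popescu's refinement of the Brascamp-Lieb inequality continues as long as certain recursively defined weights stay positive. We classify the smooth potentials $V$ for which it never stops, on $\R$ and more generally on intervals at both ends of which $\int e^V$ diverges. Up to translation, they correspond bijectively to an explicit class of finite measures on $[-1,1]$. For every $q\ge1$, one of them is asymptotic to $|x|^q$.
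\end{abstract}

\maketitle

\section{The Brascamp-Lieb inequality and its refinements}

Let $V$ be smooth on an open interval $\Omega$, with $\mu(dx)=e^{-V(x)}dx$ of mass one. Popescu \cite{P} introduced the weights
\begin{equation}\label{e:E}
E_1=V'',\qquad E_{n+1}=E_n\bigl(1+\mathcal A(E_n^{-1})\bigr),\qquad
\mathcal A(E)=\frac{E''+V'E'}{2}-\frac{(E')^2}{4E}+EV'',
\end{equation}
where the recursion stops at the first weight which is not everywhere positive. Given $f$, set $f_1=f'$ and $f_{k+1}=E_k^{1/2}(f_k/E_k)'$, which is the normalization produced by \cite[Proposition 2]{P}.

\begin{theorem}[Popescu \cite{P}]
Let $\Omega=\R$, let $E_1,\dots,E_n$ be positive and let $f$ be smooth with compact support. Then $\sum_{k=1}^n(-1)^{k-1}\int f_k^2E_k^{-1}d\mu$ bounds $\var_\mu(f)$ from above if $n$ is odd, and from below if $n$ is even.
\end{theorem}

The case $n=1$ is the Brascamp-Lieb inequality \cite{BL}. For the standard Gaussian, $E_n=n$ and one gets the inequalities of Houdr\'e and Kagan \cite{HK}. For the non-Gaussian examples in \cite{P}, the computations there suggest that the recursion eventually stops. Expansions of every order for general measures are known \cite{ERS}, but their weights are iterated integrals, whereas $E_n(x)$ depends only on derivatives of $V$ at $x$.

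We ask for which potentials the recursion never stops. Call $V$ \emph{admissible} if $E_n>0$ for all $n$ and $\int e^Vdx$ diverges at both ends of $\Omega$. The second condition is automatic if $\Omega=\R$, and it rules out restrictions to subintervals. One might expect a characterization of the Gaussian. The answer is instead a nonlinear version of Bernstein's theorem on completely monotone functions.

Call a finite positive measure $\nu$ on $[-1,1]$ \emph{balanced} if it charges both $(-1,0)$ and $(0,1)$, or if $\int|\lambda|^{-1}\nu(d\lambda)=\infty$. Let $F$ be the distribution function of $\mu$ and $I=e^{-V}\circ F^{-1}$ its isoperimetric profile.

\begin{theorem}\label{t:main}
Admissible potentials, up to translation, are in bijection with balanced measures $\nu$ through the relations \eqref{e:u1} and \eqref{e:rep} below. For a universal constant $C$,
\begin{equation}\label{e:I}
C^{-1}\le I(p)^2\int p^{\lambda-1}(1-p)^{-\lambda-1}\,\nu(d\lambda)\le C,\qquad 0<p<1,
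\end{equation}
and the middle term tends to $1$ as $p\to0$ or $p\to1$. Moreover, $\Omega=\R$ if and only if, for both signs,
\begin{equation}\label{e:line}
\int_0^\infty\Bigl(\int e^{-(1\pm\lambda)t}\,\nu(d\lambda)\Bigr)^{1/2}dt=\infty .
\end{equation}
\end{theorem}

The measure is recovered from $V$ by the inversion formula \eqref{e:inv}. The theorem parametrizes the admissible potentials; it does not by itself test a potential given in closed form, such as the quartic ones of \cite{P}.

We turn \eqref{e:E} into a backward nonlinear heat equation in discrete time and classify its solutions. The model is Widder's representation of positive ancient solutions of the heat equation \cite{W}. There are analogues for the Burgers equation (see \cite[Proposition 5.1]{GS}), through the Cole-Hopf transform, and for the Fisher-KPP equation \cite{HN,GWZ}. We have no such transform here, and use barriers and a nonlinear Gauss quadrature in its place.

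\section{Removing the potential from the recursion}

For $|\lambda|<1$ put
\[
\tau(\lambda)=\log\frac{1+\lambda}{1-\lambda},\qquad \omega(\lambda)=\lambda\tau(\lambda),\qquad\text{so that}\quad\omega''(\lambda)=\frac4{(1-\lambda^2)^2}.
\]
We say that $u\in C^2(\R)$ is \emph{regular} if $|u'|<1$ and $T_u(t)=t+\tau(u'(t))$ maps $\R$ onto $\R$ with $T_u'>0$. We then define $v=\cR u$ by requiring that $T_u$ push $e^udt$ forward to $e^vdt$. Equivalently,
\begin{equation}\label{e:step}
e^{u}=e^{v\circ T_u}\,T_u',\qquad\text{or}\qquad
u''=H_v(t,u,u'):=\frac{1-(u')^2}{2}\Bigl(e^{u-v(t+\tau(u'))}-1\Bigr).
\end{equation}
Formally, $e^u$ is obtained from $e^v$ by one step of the Jordan-Kinderlehrer-Otto (JKO) scheme \cite{JKO} for the entropy, with cost $2\log\cosh\frac{x-y}2$.

A \emph{chain} is a sequence $(u_n)_{n\ge1}$ of regular functions with $u_{n+1}=\cR u_n$. Bootstrapping in \eqref{e:step} shows that its terms are smooth. A function $u$ is \emph{full} if $\int e^u$ diverges at both $+\infty$ and $-\infty$. If one term of a chain is full, all of them are.

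\begin{proposition}\label{p:dict}
The formula
\begin{equation}\label{e:u1}
e^{u_1(t)}=\frac{p(1-p)}{I(p)^2},\qquad t=\log\frac p{1-p},
\end{equation}
gives a bijection from admissible potentials, up to translation, onto full chains. Its inverse is given by
\begin{equation}\label{e:back}
dx=\frac{e^{u_1(t)/2}}{2\cosh(t/2)}\,dt,\qquad e^{V(x)}=2e^{u_1(t)/2}\cosh(t/2).
\end{equation}
\end{proposition}

\begin{proof}
We use the variable $s=\int e^Vdx\in\R$, with dots for derivatives in $s$. Put $Q_n=e^{-2V}E_n$, $g=E_n^{-1/2}$ and $G=Q_n^{-1/2}=e^Vg$. Since $\mathcal A(g^2)=g(g'+V'g)'$ and $\dot G=g'+V'g$, the recursion \eqref{e:E} reads
\begin{equation}\label{e:Q}
Q_{n+1}=Q_n+\ddot G/G .
\end{equation}
Differentiating twice shows that if $\ddot y=Q_ny$, then $Y=G\dot y$ solves $\ddot Y=(Q_n+\ddot G/G)Y$. Therefore the functions
\[
(\phi_1,\psi_1)=e^V(F,1-F),\qquad(\phi_{n+1},\psi_{n+1})=Q_n^{-1/2}(\dot\phi_n,-\dot\psi_n)
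\]
are such that $\phi_n,\psi_n$ solve $\ddot y=Q_ny$ and $\dot\phi_n\psi_n-\phi_n\dot\psi_n=1$.

We claim that $\phi_n,\psi_n>0$ and that $t_n=\log(\phi_n/\psi_n)$ maps $\R$ onto $\R$. This holds for $n=1$; assume it for $n$. With $w_n=\phi_n\psi_n$,
\begin{equation}\label{e:w}
\dot t_n=1/w_n,\qquad 2\dot\phi_n\psi_n=1+\dot w_n,\qquad-2\phi_n\dot\psi_n=1-\dot w_n .
\end{equation}
The function $\psi_n$ is strictly convex, and $\psi_n^{-2}$, being the derivative of $e^{t_n}$, is not integrable at $+\infty$. Hence $\dot\psi_n<0$, and similarly $\dot\phi_n>0$. It follows that $\phi_{n+1},\psi_{n+1}>0$, that $|\dot w_n|<1$ and that $t_{n+1}=t_n+\tau(\dot w_n)$. If $t_{n+1}$ were bounded above, $\dot w_n$ would tend to $-1$ at $+\infty$, contradicting $w_n>0$. The other end is symmetric, so the claim holds. Now define $u_n$ by $u_n\circ t_n=\log w_n$. Then $u_n'\circ t_n=\dot w_n$, $T_{u_n}\circ t_n=t_{n+1}$ and $ds=e^{u_n}dt_n$. Thus $(u_n)$ is a full chain, and it satisfies \eqref{e:u1}.

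Conversely, given a full chain, define $t_1(s)$ by $ds=e^{u_1}dt_1$. Put $t_{n+1}=T_{u_n}\circ t_n$, $w_n=e^{u_n\circ t_n}$ and $(\phi_n,\psi_n)=\sqrt{w_n}\,(e^{t_n/2},e^{-t_n/2})$. Then \eqref{e:w} holds and the Wronskian is $1$, so $\phi_n,\psi_n$ solve a common equation $\ddot y=Q_ny$. By \eqref{e:w}, $(\phi_{n+1},\psi_{n+1})=G(\dot\phi_n,-\dot\psi_n)$ for some $G>0$, and comparing Wronskians gives $G^2Q_n=1$. So $Q_n>0$ and \eqref{e:Q} holds. Finally, put $e^V=\phi_1+\psi_1$ and $dx=e^{-V}ds$, which is \eqref{e:back}. Then $V''=e^{2V}Q_1$, and $e^{-V}\phi_1$ increases from $0$ to $1$ with $x$-derivative $e^{-V}$. Hence $V$ is admissible, and the two constructions are mutually inverse.
\end{proof}

For each $|\lambda|<1$, the affine functions $\lambda t-(n-1)\omega(\lambda)$ form a chain. For a finite measure $\nu$ on $[-1,1]$ which charges $(-1,1)$, we superpose these as if the problem were linear:
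\[
U_n(t)=U_n^\nu(t)=\log\int e^{\lambda t-(n-1)\omega(\lambda)}\,\nu(d\lambda).
\]
Here $e^{-\omega(\pm1)}=0$, and atoms at $\pm1$ count only for $n=1$. The number $U_n''(t)$ is the variance of the probability measure proportional to $e^{\lambda t-(n-1)\omega(\lambda)}\nu(d\lambda)$, which concentrates at an end of its support as $t\to\pm\infty$. Thus
\begin{equation}\label{e:U}
0\le U_n''\le1,\qquad\int U_n''\,dt\le2,\qquad U_n''(\pm\infty)=0 .
\end{equation}
For any $n\ge2$, $U_n$ is full if and only if $\nu$ is balanced. We say that $\nu$ \emph{represents} the chain $(u_n)$ if
\begin{equation}\label{e:rep}
|u_n-U_n|\le C_0\,(U_n'')^\alpha\qquad\text{on $\R$, for all $n\ge1$},
\end{equation}
where $C_0$ and $\alpha\in(0,1)$ are universal constants fixed in the proof of Proposition~\ref{p:exist}.

\begin{theorem}\label{t:chain}
Every balanced measure represents exactly one chain, and this chain is full. Every full chain is represented by exactly one measure, and this measure is balanced.
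\end{theorem}

Theorem~\ref{t:main} follows from this and Proposition~\ref{p:dict}. Indeed, $u_1-U_1$ is universally bounded and vanishes at infinity, so \eqref{e:u1} gives \eqref{e:I} and \eqref{e:back} gives \eqref{e:line}. We prove Theorem~\ref{t:chain} in the next three sections.

\section{One step of the recursion}

We write $\Lip_a$ for the $a$-Lipschitz functions on $\R$, always with $0<a<1$. Convergence of functions is locally uniform. The first two parts of the next proposition are versions of known properties of JKO schemes: see \cite{L,C} for one-sided Hessian bounds by the maximum principle, and \cite{JKT} for contraction and comparison.

\begin{proposition}\label{p:P}\leavevmode
\begin{enumerate}
\item The terms of every chain are convex.
\item For $v\in\Lip_a$ there is a unique regular $u=Pv\in\Lip_a$ with $\cR u=v$, and $|Pv-v|\le C_a$. The map $P$ is monotone and continuous on $\Lip_a$, commutes with adding constants, and preserves convexity. If $B\in\Lip_a\cap C^2$, $B-v$ is bounded and $e^{v\circ T_B-B}\,T_B'\le1$, then $Pv\le B$. The same holds with both inequalities reversed.
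\item If $v\ne\tilde v$ are in $\Lip_a$ and $v-\tilde v$ has fewer than $r$ sign changes, then $P^Nv-P^N\tilde v$ has fewer than $r$ zeros for every $N\ge r$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For regular $u$ let $\eps(u)=\sup(1-T_u')_+\in[0,1]$. It vanishes exactly when $u$ is convex. We show that if $v=\cR u$ is also regular, then
\begin{equation}\label{e:LY}
\eps(u)\le\eps(v)\,(1-\eps(u))^2 .
\end{equation}
Suppose $\eps(u)>0$, and put $J=T_u'$ and $h=\log J=u-v\circ T_u$. Then $u'-h'=J\,v'(T_u)$, and differentiating again gives
\[
2h''\le-\bigl(1-(u')^2\bigr)(1-J)+\eps(v)\bigl(J^2-(u'-h')^2\bigr)-2(u'-h')h' .
\]
As a function of $y=T_u(t)\in\R$, $J$ is bounded below and has first two derivatives $h'$ and $h''/J$. So there is a sequence along which $J\to j=1-\eps(u)$, $h'\to0$, $\liminf h''\ge0$ and $u'\to\lambda$, where $|\lambda|\le j<1$. In the limit,
\[
(1-\lambda^2)\eps(u)\le\eps(v)(j^2-\lambda^2)\le\eps(v)j^2(1-\lambda^2),
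\]
which is \eqref{e:LY}. Along a chain, $\eps(u_n)$ is therefore nondecreasing, and its limit satisfies $\eps\le\eps(1-\eps)^2$. Hence $\eps=0$.

(2) Modify $H_v$ and $T_u$ by projecting $u'$ onto $[-a,a]$. Let $v_*$ be a mollification of $v$ with $|v_*''|\le(1-a^2)/4$. For large $C$, the functions $v_*-C$ and $v_*+C$ are lower and upper solutions of \eqref{e:step}, and $H_v$ is continuous and bounded between them. Under these conditions there is a solution between them on every compact interval \cite{DH}. By compactness there is one on $\R$.

Let $u-v$ and $\tilde u-\tilde v$ be bounded, and put $d=u-\tilde u$. Then
\[
H_v(t,u,u')-H_{\tilde v}(t,\tilde u,\tilde u')=r_1d'+r_0\bigl(d-(v-\tilde v)\circ T_u\bigr),
\]
with $r_1$ bounded and $r_0$ between two positive constants. For solutions this gives
\begin{equation}\label{e:lin}
\cL d:=-d''+r_1d'+r_0d=r_0\,(v-\tilde v)\circ T_u,
\end{equation}
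and the equality becomes $\le$ if $u''\ge H_v$ and $\tilde u''\le H_{\tilde v}$. Since $\cL\cosh(ct)>0$ for small $c$, the maximum principle holds for $\cL$ on every interval, for functions of linear growth. This proves monotonicity and the assertions about $B$. Comparing $v(\cdot+h)$ with $v+a|h|$ gives $u\in\Lip_a$, so the modification is inactive.

Any solution $u\in\Lip_a$ has $u-v$ bounded, as one sees by integrating $e^u=e^{v\circ T_u}T_u'$ over intervals of length $2\tau(a)+1$. Uniqueness follows, and continuity follows from uniqueness and compactness. Convexity is preserved by \eqref{e:LY} when $v$ is smooth, and by continuity in general.

(3) Let $S$ count sign changes, and put $e=v-\tilde v$ and $d=Pv-P\tilde v\not\equiv0$. By \eqref{e:lin}, $S(e)=S(\cL d)$. Call a point \emph{good} if $d\,\cL d>0$ there. By the maximum principle, each component of $\{d\ne0\}$ contains a good point. By the strong maximum principle, if two good points of the same sign are separated by a zero of $d$, then $\cL d$ takes the opposite sign between them. By Hopf's lemma, it also takes the opposite sign between a good point and a point where $d=d'=0$.

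Consequently, if $d$ vanishes on no interval, it has at most $S(e)$ zeros. If $d$ vanishes on an interval, then so does $e$, and $S(e)\ge S(d)+1$. In both cases $S(d)\le S(e)$. By iteration, either $P^Nv-P^N\tilde v$ has at most $S(e)$ zeros, or $S(e)\ge N$. The latter is excluded.
\end{proof}

For potentials on $\R$ the slopes of $u_1$ tend to $\pm1$, where \eqref{e:step} degenerates and $\cR u$ need not determine $u$. What is missing is the pair of numbers
\[
\beta_\pm(u)=\lim_{t\to\pm\infty}e^{u(t)-|t|}\in[0,\infty),
\]
defined for any $1$-Lipschitz $u$.

\begin{proposition}\label{p:ends}\leavevmode
\begin{enumerate}
\item In every chain, $\beta_\pm(u_n)=0$ for $n\ge2$.
\item Let $u,\tilde u$ be regular and convex, with $\tilde u$ full and $\cR\tilde u$ $1$-Lipschitz. If $\cR u\le\cR\tilde u$ and $\beta_\pm(u)\le\beta_\pm(\tilde u)$, then $u\le\tilde u$.
\item Let $u^j\to u$, where $u^j$ is regular and convex and $v^j=\cR u^j$ is $1$-Lipschitz. If $u$ is regular, then $v^j\to\cR u$.
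\item With $u^j\to u$ and $v^j$ as in {\rm(3)}, suppose $v^j\to v$. Assume either that $u\in\Lip_a$, or that $v$ is full and $u$ has an affine minorant with slope in $(-1,1)$. Then $u$ is regular and $\cR u=v$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose $\beta=\beta_+(u_{n+1})>0$, and let $T=T_{u_n}$. Since $e^{u_{n+1}(y)}\ge\beta e^y$, we have $\beta(e^{T(t)}-e^{T(0)})\le\int_0^te^{u_n}$. Divide by $e^t$ and let $t\to+\infty$. If $u_n'\to1$, the left side tends to infinity and the right side is bounded. Otherwise the left side has a positive limit and the right side tends to $0$. The case of $\beta_-$ is symmetric.

(2) Write $d=u-\tilde u$, $T=T_u$, $\tilde T=T_{\tilde u}$ and $\tilde v=\cR\tilde u$, and suppose $d(t_0)>0$. By \eqref{e:step}, $d''>0$ at each critical point where $d>0$. After a reflection we may thus assume $d'>0$ on $(t_0,\infty)$.

Let $\Sigma(t)=\int_{t_0}^te^u$ and $\tilde\Sigma(t)=\int_{t_0}^te^{\tilde u}$, which tend to infinity. The function $W(y)=e^{\tilde v(0)}+\int_0^ye^{\tilde v}$ satisfies $W'\le W$ for $y\ge0$, while $W\circ T\ge\Sigma-O(1)$ and $W\circ\tilde T=\tilde\Sigma+O(1)$. Hence, as $t\to+\infty$,
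\[
\tau(u')-\tau(\tilde u')=T-\tilde T\ge\log(\Sigma/\tilde\Sigma)-o(1)\ge d(t_0)-o(1).
\]
If $u'$ and $\tilde u'$ have different limits, then $\log(\Sigma/\tilde\Sigma)$ grows linearly, and $1-u'$ decays exponentially. If the limits agree, the display forces them to be $1$. Then $\Sigma\sim e^u$ and $\tilde\Sigma\sim e^{\tilde u}$, so for large $t$,
\[
(1-u')(1+\tilde u')=\frac{2d'}{e^{T-\tilde T}-1}\le\frac{2d'}{e^{d/2}-1}.
\]
In both cases $1-u'$ is integrable at $+\infty$, that is, $\beta_+(u)>0$. But then $\beta_+(\tilde u)\le e^{-d(t_0)}\beta_+(u)<\beta_+(u)$, a contradiction.

(3) By convexity, $T_{u^j}\to T_u$. The identity
\begin{equation}\label{e:mass}
\int_{t_0}^{t_1}e^{u^j}=\int_{T_{u^j}(t_0)}^{T_{u^j}(t_1)}e^{v^j}
\end{equation}
shows that $(v^j)$ is locally bounded and that its only limit point is $\cR u$.

(4) Suppose $T_{u^j}(t_1)\to+\infty$ along a subsequence. Then $u'=1$ on $(t_1,\infty)$, so $u\notin\Lip_a$. If $v$ is full, \eqref{e:mass} and Fatou's lemma force $T_{u^j}(t_0)\to+\infty$ for all $t_0$. So $u'\equiv1$, which the minorant forbids. The limit $-\infty$ is excluded in the same way. Thus $(T_{u^j})$ is locally bounded, and we can pass to the limit in \eqref{e:step}. The map $T_u$ is onto because $T_u'\ge1$.
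\end{proof}

\section{From measures to chains}

We begin with a measure $\nu=\sum\nu_i\delta_{\lambda_i}$ of finite support in $(-1,1)$, and put
\[
\ell_{i,n}(t)=\log\nu_i+\lambda_it-(n-1)\omega(\lambda_i),\qquad g_n=\max_i\ell_{i,n}.
\]
Then $P\ell_{i,n+1}=\ell_{i,n}$ and $U_n=\log\sum e^{\ell_{i,n}}$. We obtain barriers by computing this sum along a dyadic tree, with a slightly different temperature at each level.

Let $K_0$ be a half-open interval of length $d_0$ containing the support. The \emph{cells} of level $k$ are its dyadic subintervals of length $d_k=2^{-k}d_0$ which meet the support. Fix numbers $M_k>0$. For a cell $K$ of level $k$, set $B_{K,n}=\ell_{i,n}$ if $\lambda_i$ is its only atom. In general set
\[
B_{K,n}=M_k\log\sum_{K'}e^{B_{K',n}/M_k},
\]
where $K'$ runs over the cells of level $k+1$ in $K$. Let $B_n=B_{K_0,n}$. Since $0\le\partial_M\bigl[M\log(e^{x/M}+e^{y/M})\bigr]\le\log2$,
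\begin{equation}\label{e:dev}
\bigl|B_{K,n}-U_n^{\nu|_K}\bigr|\le\sum_{j\ge k}|M_j-1| .
\end{equation}
Moreover, $B_n\ge U_n$ if all $M_k\ge1$, and $B_n\le U_n$ if all $M_k\le1$.

\begin{proposition}\label{p:bar}
There is a universal constant $L\ge4$ with the following properties.
\begin{enumerate}
\item If $d_0=4$ and $M_k=1+Ld_k$, then $PB_{n+1}\le B_n$.
\item If $Ld_0\le1/2$ and $M_k=1-Ld_k$, then $PB_{n+1}\ge B_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof $c,C>0$ are absolute constants, independent of $L$. Fix $n$ and $t$. Descend the tree at random, moving from a cell $K$ of level $k$ to $K'$ with probability $e^{(B_{K',n}(t)-B_{K,n}(t))/M_k}$. This gives cells $K_0\supset K_1\supset\cdots$ shrinking to an atom $\lambda$. Let $\E_k$ be the expectation given $K_k$, and put $m=\E\lambda$, $z=\lambda-m$ and $z_k=\E_kz$. Differentiating the recursion gives $B_n'(t)=m$ and
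\begin{equation}\label{e:B2}
B_n''(t)=\sum_{k\ge0}M_k^{-1}\,\E(z_{k+1}-z_k)^2=\E z^2+\sum_{k\ge1}(M_{k-1}^{-1}-M_k^{-1})\,\E z_k^2 .
\end{equation}
Let $b=2/(1-m^2)$ and $Y_k=\exp\bigl(B_{K_k,n+1}(t+\tau(m))-B_{K_k,n}(t)\bigr)$. By Proposition~\ref{p:P}(2), it suffices to show that $Y_0(1+bB_n''(t))$ is at most $1$ in case (1), and at least $1$ in case (2).

We have $Y_k^{1/M_k}=\E_kY_{k+1}^{1/M_k}$, and for large $k$, $Y_k$ equals
\[
Y=e^{\lambda\tau(m)-\omega(\lambda)}=\frac{1-\lambda^2}{1-m^2}\,e^{-\Delta},\qquad
\Delta=\int_m^\lambda(\tau(r)-\tau(m))\,dr=\frac{z^2}{1-\xi^2},
\]
for some $\xi$ between $m$ and $\lambda$. Put
\[
X=bz^2,\qquad A=1-mbz=\frac{1-\lambda^2}{1-m^2}+\frac X2,\qquad
Z=A-Y=\frac X2+\frac b2(1-\lambda^2)(1-e^{-\Delta}).
\]
Then $A_k=\E_kA$ is a positive martingale with $A_0=1$. From $\Delta/(1+\Delta)\le1-e^{-\Delta}\le\Delta$ we get $z^2(1-3b|z|)\le(1-\lambda^2)(1-e^{-\Delta})\le z^2(1+b|z|)$. Hence
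\begin{equation}\label{e:Z}
Z\ge X/2,\qquad|Z-X|\le\tfrac32b^2|z|^3,\qquad\text{and also}\quad X^2\le2b^2|z|^3 .
\end{equation}
Let $\chi(x)=(\sqrt x-1)^2$ and $\eta(x)=x\log x-x+1\ge\chi(x)$. If $|m|\le1/2$ then $b\le3$, and otherwise $|A-1|\ge b|z|/2$. So in either case
\begin{equation}\label{e:err}
\min(X,b^2|z|^3)\le C|z|\bigl(z^2+\chi(A)\bigr).
\end{equation}
If $z\ne0$, let $j\ge1$ be the first index with $d_j\le|z|/10$. Since $|z_k-z|\le d_k$ and $A_k-1=(z_k/z)(A-1)$,
\begin{equation}\label{e:gain}
\sum_{k\ge j}d_k=d_{j-1}>\frac{|z|}{10},\qquad\text{and}\qquad
\frac{z_k}z\ge0.9,\quad\chi(A_k)\ge c\chi(A),\quad\eta(A_k)\ge c\eta(A)\quad\text{for }k\ge j.
\end{equation}

(1) For $k\ge1$, let $\gamma_k=Ld_k$ if this is at most $1/40$, and $\gamma_k=0$ otherwise. Then $\Gamma_k=\sum_{i>k}\gamma_i$ is at most $\min(1/20,M_k-1)$. The inequalities of Jensen and H\"older give $Y_k\le\E_k[Y_{k+1}(A_{k+1}/A_k)^{-\Gamma_k}]$. We iterate this and apply the arithmetic-geometric mean inequality. With $Z_*=\min(Z,X)$,
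\[
Y_0\le\E\Bigl[Y\prod_{k\ge1}A_k^{-\gamma_k}\Bigr]\le\E\Bigl[(A-Z_*)\Bigl(1+2\sum\gamma_k(A_k^{-1/2}-1)\Bigr)\Bigr].
\]
Now $\E[A(A_k^{-1/2}-1)]=-\frac12\E\chi(A_k)$, and
\[
Z_*(1-A_k^{-1/2})\le X\min\bigl(1,\chi(A_k)^{1/2}\bigr)\le\tfrac14\chi(A_k)+\min(X,X^2).
\]
Together with \eqref{e:Z}, this gives
\[
Y_0\le1-\E X-\tfrac12\sum\gamma_k\E\chi(A_k)+\E\min(0.6X,\,2b^2|z|^3).
\]
By \eqref{e:B2}, we obtain $Y_0\le1-bB_n''\le(1+bB_n'')^{-1}$ once we know that, pointwise,
\[
\min(0.6X,\,2b^2|z|^3)\le b\sum(M_k^{-1}-M_{k-1}^{-1})z_k^2+\tfrac12\sum\gamma_k\chi(A_k).
\]
By \eqref{e:gain}, the first term on the right is at least $0.81X\,L|z|/(10+L|z|)$. This is enough if $L|z|\ge30$. If $L|z|<30$, then $\sum_{k\ge j}\gamma_k\ge\min(L|z|/10,1/40)\ge cL|z|$, so the right side is at least $cL|z|(z^2+\chi(A))$. For large $L$ we conclude by \eqref{e:err}.

(2) Now let $\gamma_k=Ld_k$ for all $k\ge1$, so that $\Gamma_k=1-M_k\le1/2$. H\"older's inequality gives $Y_k\ge\E_k[Y_{k+1}(A_{k+1}/A_k)^{\Gamma_k}]$. Thus $Y_0\ge\E[Ye^\zeta]$, where $\zeta=\sum\gamma_k\log A_k$. With $\varrho=|z|(z^2+\eta(A))$, we claim that
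\begin{equation}\label{e:low}
Ye^\zeta\ge A(1+\zeta)-X-\tfrac12\sum\gamma_k\eta(A_k)-C\varrho .
\end{equation}
If $A\le2$, then $b|z|\le6$, so \eqref{e:Z} and \eqref{e:err} give $Z\le X+C\varrho$ and $Z^2\le C\varrho$. The claim follows from $Ye^\zeta\ge(A-Z)(1+\zeta)$ and
\[
Z\log A_k\le Z^2+\tfrac14(\log_+A_k)^2\le Z^2+\tfrac12\eta(A_k).
\]
If $A>2$, assume by symmetry that $m>0$. Then $z<0$ and $1-m^2<2|z|\le1/4$, so $0<\lambda<m$. Consequently
\[
\log\frac AY=\Delta+\log\Bigl(1+\frac{z^2}{1-\lambda^2}\Bigr)\le|z|\bigl(\tau(m)-\tau(\lambda)\bigr)+|z|\le|z|\bigl(\log(4A)+1\bigr).
\]
So $A\log(A/Y)\le C\varrho$, and the claim follows from $Ye^\zeta\ge A(1+\zeta-\log(A/Y))$.

Since $\E[A\zeta]=\sum\gamma_k\E\eta(A_k)$, taking expectations in \eqref{e:low} gives
\[
Y_0\ge1-\E X+\tfrac12\sum\gamma_k\E\eta(A_k)-C\,\E\varrho .
\]
On the other hand, \eqref{e:B2} gives $\E X+\sum\gamma_k\E z_k^2\le bB_n''\le2\E X$. Also $\E X\le2$, so the Cauchy-Schwarz inequality yields $(\E X)^2\le3\,\E\frac{X^2}{1+X}\le C\,\E\varrho$. Using $(1+x)^{-1}\le1-x+x^2$ and then \eqref{e:gain},
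\[
Y_0-(1+bB_n'')^{-1}\ge\tfrac12\sum\gamma_k\,\E\bigl(z_k^2+\eta(A_k)\bigr)-C\,\E\varrho\ge(cL-C)\,\E\varrho ,
\]
which is nonnegative for large $L$.
\end{proof}

For the inversion formula, let $\kappa$ be the symmetric infinitely divisible law with no Gaussian part and L\'evy measure $(1+|y|)e^{-|y|}y^{-2}dy$. Comparing second derivatives shows that $\log\int e^{\lambda y}\kappa(dy)=\omega(\lambda)$ for $|\lambda|<1$. Put $\Lambda_n(t)=(\omega')^{-1}(t/n)$.

\begin{proposition}\label{p:exist}
Let $\nu$ be a finite measure on $[-1,1]$ which charges $(-1,1)$.
\begin{enumerate}
\item If $\nu$ is balanced or supported in $[-a,a]$, it represents a chain. In the second case the chain lies in $\Lip_a$, and if in addition the support is finite, then $u_n\ge g_n$.
\item If two chains satisfy $u_n-\tilde u_n\le C(U_n'')^\alpha$ for some $C$ and all $n$, then $u_n\le\tilde u_n$. In particular, $\nu$ represents at most one chain, which we denote by $u^\nu$.
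\item If $\nu$ represents $(u_n)$, then for every $\varphi\in C[-1,1]$,
\begin{equation}\label{e:inv}
\int_{(-1,1)}\varphi\,d\nu=\lim_{n\to\infty}\int\varphi(\Lambda_n)\,e^{u_{n+1}}\,d\kappa^{*n},\qquad\text{and}\qquad\nu\{\pm1\}=\beta_\pm(u_1).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(1) First let $\nu$ have finite support in $(-1,1)$. For $N\ge n$, the function $P^{N-n}U_N$ lies below every barrier $B_n$ of Proposition~\ref{p:bar}(1). It lies above $g_n$, and above every barrier of Proposition~\ref{p:bar}(2) built from a restriction of $\nu$. Along a subsequence $N\to\infty$ we get a chain $(u_n)$ with the same bounds.

Fix $n$ and $t$. Let $\pi$ be the probability measure with weights $e^{\ell_{i,n}(t)-U_n(t)}$, whose variance is $\sigma^2=U_n''(t)$. If $\sigma=0$, there is one atom and $u_n=U_n$, so assume $\sigma>0$. By \eqref{e:dev},
\[
u_n(t)-U_n(t)\ge\log\pi(K)-2L|K|\qquad\text{for half-open intervals $K$ with }|K|\le1/(2L).
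\]
Some such $K$ has $\pi(K)\ge1/(4L+2)$. For small $\sigma$ we can instead center $K$ at the mean of $\pi$, with $|K|=\sigma^{2/3}$, and use Chebyshev's inequality. Thus $u_n(t)-U_n(t)\ge-C\sigma^{2/3}$.

For the upper bound, given $j\ge1$, place $K_0\supset[-1,1]$ of length $4$ so that the mean of $\pi$ is the center of a dyadic subinterval of level $j$. Raising $M_1,\dots,M_{j-1}$ to $M_0=1+4L$ increases $B_n$. By \eqref{e:dev} and Chebyshev's inequality,
\[
u_n(t)-U_n(t)\le2Ld_j+M_0\log\sum_{K\text{ of level }j}\pi(K)^{1/M_0}\le8L\,2^{-j}+M_04^j\sigma^{2/M_0}.
\]
Take $\alpha=1/(3M_0)$, and $2^{-j}$ within a factor $2$ of $\sigma^{2\alpha}$. This gives \eqref{e:rep} with a universal $C_0$.

A general $\nu$ is a weak limit of measures of finite support in $(-1,1)$. The corresponding functions $U_n$ and $U_n''$ converge, and so do the chains along a subsequence. The limits $u_n$ are convex and satisfy \eqref{e:rep}. So they have affine minorants with slopes in $(-1,1)$, and they are full or in $\Lip_a$, according to the hypothesis. By Proposition~\ref{p:ends}(4) they form a chain.

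(2) Suppose $D=\sup_{n,t}(u_n-\tilde u_n)>0$, and let $0<\eps<D$. Choose $n$ such that $h=D-u_n+\tilde u_n\ge0$ has infimum below $\eps$. By \eqref{e:U} the infimum is attained at some $t_0$, and after a reflection we may assume $u_n'(t_0)=\tilde u_n'(t_0)\ge0$. Let $T=T_{u_n}$, $\tilde T=T_{\tilde u_n}$, $y_0=T(t_0)=\tilde T(t_0)$, $v=u_{n+1}$ and $h^*(t)=\max_{[t_0,t]}h$. For $t>t_0$,
\[
\int_{y_0}^{\tilde T(t)}e^v\le\int_{y_0}^{\tilde T(t)}e^{\tilde u_{n+1}+D}=\int_{t_0}^te^{u_n+h}\le e^{h^*(t)}\int_{y_0}^{T(t)}e^v .
\]
At points where $h'>0$ we have $\tilde T>T$. Since $v$ is $1$-Lipschitz, the display gives $1-e^{T-\tilde T}\le(e^{h^*}-1)e^{T-y_0}$ there. Also $T-y_0\le t-t_0+\tau(u_n')$ and $(1-\lambda)e^{\tau(\lambda)}=1+\lambda$. Hence, at these points,
\[
h'\le(1-u_n')\bigl(1-e^{T-\tilde T}\bigr)\le2e^{t-t_0}\bigl(e^{h^*}-1\bigr).
\]
Given any $R$, Gronwall's lemma shows that $h\le D/2$ on $[t_0,t_0+R]$ if $\eps$ is small enough. Then $U_n''\ge(D/2C)^{1/\alpha}$ on this interval, which contradicts \eqref{e:U} for large $R$.

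(3) The second formula follows from \eqref{e:rep} and \eqref{e:U}. For the first, consider $\Pi_n=e^{\lambda t-n\omega(\lambda)}\nu(d\lambda)\kappa^{*n}(dt)$ on $(-1,1)\times\R$. Its marginals are $\nu|_{(-1,1)}$ and $e^{U_{n+1}}\kappa^{*n}$. Given $\lambda$, the variable $t$ is a sum of $n$ independent, identically distributed variables of mean $\omega'(\lambda)$. So $\int(\Lambda_n-\lambda)^2d\Pi_n\to0$, which proves the formula with $U_{n+1}$ in place of $u_{n+1}$. It also shows that $\int U_{n+1}''d\Pi_n\to0$, because $U_{n+1}''(t)$ is the conditional variance of $\lambda$ given $t$. By \eqref{e:rep} we can therefore replace $U_{n+1}$ by $u_{n+1}$.
\end{proof}

\section{From chains to measures}

It remains to represent an arbitrary full chain. The first part of the next proposition is a nonlinear Gauss quadrature, modelled on the theory of Chebyshev systems \cite{KS}. Its point is that the number of affine pieces does not depend on $N$.

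\begin{proposition}\label{p:quad}\leavevmode
\begin{enumerate}
\item Let $v\in\Lip_a$ be convex, $t_1<\dots<t_{2k}$ and $N\ge2k$. There is $g\in\Lip_a$, a maximum of at most $k$ affine functions, such that $P^Ng=P^Nv$ at $t_1,\dots,t_{2k}$.
\item If a chain $(w_n)$ satisfies $\sup_{n,t}|w_n-U_n^\nu|<\infty$ for some $\nu$ of finite support in $(-1,1)$, then it is represented by a measure with the same support.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\cK\subset\Lip_a$ be the closed set of maxima of at most $k$ affine functions. Let $\cK^\circ$ consist of those with exactly $k$ pieces and slopes in $(-a,a)$. The slopes, the corners and the value at $0$ identify $\cK^\circ$ with an open subset of $\R^{2k}$. Put $\Psi(g)=(P^Ng(t_i))_{i\le2k}$.

Let $g=\max\ell_i\in\cK$, let $w\in\Lip_a$ be convex, and suppose that $w-g$ alternates in sign at $2k+1$ points. Each set $\{w<\ell_i\}$ is an interval, so it contains at most one of these points. Hence exactly $k$ of the signs are negative, and there are $k$ such intervals, all nonempty and bounded. This excludes the slopes $\pm a$, so $g\in\cK^\circ$. As $k+1$ signs are positive, the same argument shows that $w\notin\cK$. By Proposition~\ref{p:P}(3),
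\begin{equation}\label{e:alt}
\Psi(w)=\Psi(g)\ \text{ and }\ w\ne g\quad\Longrightarrow\quad g\in\cK^\circ\ \text{ and }\ w\notin\cK .
\end{equation}
In particular $\Psi$ is injective on $\cK$, so $\Psi(\cK^\circ)$ is open by invariance of domain. The set $\Psi(\cK)$ is closed, because $|P^Ng-g|\le NC_a$.

Fix $g_0\in\cK^\circ$ and let $v_\theta=(1-\theta)g_0+\theta v$. For $\theta<1$, this function has at least $k-1$ corners and slopes in $(-a,a)$, so it is not in $\cK\setminus\cK^\circ$. By \eqref{e:alt}, $\Psi(v_\theta)\in\Psi(\cK)$ then implies $\Psi(v_\theta)\in\Psi(\cK^\circ)$. The set of $\theta\in[0,1]$ with $\Psi(v_\theta)\in\Psi(\cK)$ therefore contains $0$, is closed, and meets $[0,1)$ in a relatively open set. So it contains $1$.

(2) The $w_n$ are convex and $|w_n-g_n|\le C_1$ for some $C_1$, so they lie in some $\Lip_a$. Put $t_{i,N}=(N-1)\omega'(\lambda_i)$. Changing the slope of $\ell_{i,N}$ from $\lambda_i$ to $\lambda_i+h$, while keeping the weight $\nu_i$, adds to it
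\begin{equation}\label{e:tilt}
h(t-t_{i,N})-(N-1)\bigl(\omega(\lambda_i+h)-\omega(\lambda_i)-h\omega'(\lambda_i)\bigr).
\end{equation}
Since $\omega$ is strictly convex, there is $c>0$ such that $g_N=\ell_{i,N}$ on $|t-t_{i,N}|\le2cN$ for large $N$. There $w_N-\ell_{i,N}$ is convex and bounded, so its derivative is $O(1/N)$ on $|t-t_{i,N}|\le cN$. After passing to a subsequence of $N$ and changing the weights $\nu_i$ and the constant $C_1$, we may assume that $(w_N-\ell_{i,N})(t_{i,N})\to0$ for each $i$.

By \eqref{e:tilt}, the tangent to $w_N$ at $t_{i,N}$ has slope $\lambda_i+O(1/N)$ and weight $\nu_i+o(1)$. Applying $P^{N-n}$ and letting $N\to\infty$ gives $w_n\ge\ell_{i,n}$. Hence $w_n\ge g_n$.

For an upper bound, fix $\eps>0$ and put
\[
\nu^N=\sum_i\nu_i\bigl((1+\eps)\delta_{\lambda_i}+\eps\delta_{\lambda_i+N^{-1/2}}+\eps\delta_{\lambda_i-N^{-1/2}}\bigr).
\]
Given $t$, choose $i$ with $g_N(t)=\ell_{i,N}(t)$. If $|t-t_{i,N}|\ge R\sqrt N$, with $R$ large and independent of $N$, then by \eqref{e:tilt} one of the two new lines exceeds $\ell_{i,N}(t)+C_1\ge w_N(t)$. Otherwise $w_N(t)\le\ell_{i,N}(t)+\log(1+\eps)$ for large $N$. Thus $w_N\le u_N^{\nu^N}$, and so $w_n\le u_n^{\nu^N}$ for $n\le N$. We apply \eqref{e:rep} to $\nu^N$, and let $N\to\infty$ and then $\eps\to0$, to get
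\[
g_n\le w_n\le U_n+C_0(U_n'')^\alpha .
\]
Finally, $U_n-g_n\le C_\nu U_n''$, since the variance of a probability measure $\pi$ on the finite set $\{\lambda_i\}$ is at least $c_\nu(1-\max_i\pi_i)$. So $|w_n-u_n^\nu|\le C(U_n'')^\alpha$, and $w=u^\nu$ by Proposition~\ref{p:exist}(2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:chain}]
Under \eqref{e:rep}, the chain is full exactly when $\nu$ is balanced. In view of Proposition~\ref{p:exist}, we only need to represent a given full chain $(u_n)$.

First we approximate it by functions whose slopes stay away from $\pm1$. Fix $N$ and a tangent line $\ell$ of $u_N$, and let $v_\theta=\theta u_N+(1-\theta)\ell$. For $\theta<1$ this is convex and lies in some $\Lip_a$, and it increases to $u_N$ as $\theta\uparrow1$. We claim that $P^{N-n}v_\theta\uparrow u_n$ for $2\le n\le N$. Assume this for $n+1$. By Proposition~\ref{p:ends}(2), $P^{N-n}v_\theta$ increases to some $\hat u\le u_n$. By part (4) of that proposition, $\hat u$ is regular and $\cR\hat u=u_{n+1}$, so $\hat u$ is full. By parts (1) and (2), $u_n\le\hat u$, and the claim follows.

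Next we reduce to finitely many atoms. Take $t_i=(i-k)/\sqrt k$ for $1\le i\le2k$, and $N\ge2k+2$. By the claim and Proposition~\ref{p:quad}(1), there is a maximum $g$ of at most $k$ affine functions such that $w_n^{k,N}=P^{N-n}g$ satisfies $|w_2^{k,N}-u_2|\le1/k$ at every $t_i$. Thus $w_2^{k,N}\to u_2$ as $k\to\infty$, however $N$ is chosen. By Proposition~\ref{p:ends}(3), for each $n\ge2$,
\begin{equation}\label{e:conv}
w_n^{k,N}\to u_n\quad\text{as }k\to\infty,\text{ uniformly in }N .
\end{equation}
The function $g$ is the $g_N$ of a measure $\nu^{k,N}$ with at most $k$ atoms. Comparing with the chain of that measure, we get
\[
\bigl|w_n^{k,N}-U_n^{\nu^{k,N}}\bigr|\le2C_0+\log k,\qquad2\le n\le N.
\]
Fix a large $k$ and let $N\to\infty$. The case $n=2$ bounds the mass of $e^{-\omega}\nu^{k,N}$. So along a subsequence, $e^{-2\omega}\nu^{k,N}$ converges to a measure $\nu^k$ with at most $k$ atoms, all in $(-1,1)$. It is nonzero by \eqref{e:conv} with $n=3$. Along a further subsequence, each $w_{n+2}^{k,N}$ with $n\ge1$ converges to a convex function within $2C_0+\log k$ of $U_n^{\nu^k}$. These limits form a chain by Proposition~\ref{p:ends}(4), and it is represented by a measure $\tilde\nu^k$ by Proposition~\ref{p:quad}(2).

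Now let $k\to\infty$. By \eqref{e:conv} and \eqref{e:rep}, the masses of $\tilde\nu^k$ are bounded above, and those of $e^{-\omega}\tilde\nu^k$ are bounded away from $0$. So a weak limit point $\tilde\nu$ represents $(u_{n+2})_{n\ge1}$. It is balanced, and $\tilde\nu\{\pm1\}=\beta_\pm(u_3)=0$.

It remains to recover the first two terms. Let $\nu'=e^{2\omega}\tilde\nu$, and let $w$ be the chain of its restriction to $[-a,a]$, for $a$ close to $1$. Then $w_3\le u_3+2C_0$, so Proposition~\ref{p:ends}(2), used twice, gives $w_1\le u_1+2C_0$. Hence $\nu'[-a,a]\le e^{u_1(0)+3C_0}$, and $\nu'$ is finite. The measure
\[
\nu=\nu'+\beta_-(u_1)\,\delta_{-1}+\beta_+(u_1)\,\delta_1
\]
is balanced, and $u_n^\nu=u_n$ for $n\ge3$ by Proposition~\ref{p:exist}(2). The two chains have the same $\beta_\pm$ at $n=2$ and at $n=1$. By Proposition~\ref{p:ends}(2) they coincide.
\end{proof}

\section{Consequences and examples}

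Admissibility does not force Gaussian tails.

\begin{corollary}
For every $q\ge1$ there is an even admissible potential on $\R$ with $V(x)\sim|x|^q$ as $|x|\to\infty$.
\end{corollary}

\begin{proof}
Take $\nu=\delta_{-1}+\delta_0+\delta_1$ if $q=1$, and $\nu=c(1-\lambda^2)^{1-2/q}d\lambda$ if $q>1$. For a suitable $c$, we have $e^{u_1(t)-|t|}\sim q^{-2}|t|^{2/q-2}$. Then \eqref{e:back} gives $|x|\sim|t|^{1/q}$ and $V\sim|t|$. By uniqueness, $u_1$ is even.
\end{proof}

Up to a bi-Lipschitz change of variable, the infinitely many conditions $E_n>0$ reduce to one convexity condition.

\begin{corollary}
Let $\tilde\mu$ be a probability measure on $\R$ with positive continuous density, and define $u$ from its profile $\tilde I$ as in \eqref{e:u1}. Then $\tilde\mu$ is the image of a measure with admissible potential under an increasing bi-Lipschitz map if and only if $u$ is at bounded distance from a convex $1$-Lipschitz function.
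\end{corollary}

\begin{proof}
The increasing map from $\mu$ to $\tilde\mu$ has derivative $(I/\tilde I)\circ F$, so it is bi-Lipschitz exactly when $u-u_1$ is bounded. Necessity follows from Proposition~\ref{p:P}(1).

For sufficiency we may take $u$ convex and $1$-Lipschitz. Its slopes tend to $\pm1$, by the formula for $dx$ in \eqref{e:back}. We choose sparse supporting lines, in the manner of \cite{AD}. Start with $\ell_0=\min u$. Given $\ell_j$, let $s_j$ be the point where $u-\ell_j$ increases through $1$, and stop if there is none. Let $\ell_{j+1}$ be the steepest line below $u$ through $(s_j,\ell_j(s_j))$. Proceed symmetrically to the left. Then $u-1\le\max\ell_j\le u$. By convexity, $\ell_{j+1}-\ell_j\ge1$ to the right of $s_{j+1}$, and $\ell_{j+1}-\ell_j\le-1$ to the left of $s_{j-1}$. Hence $e^{u-1}\le\sum e^{\ell_j}\le Ce^u$. This sum is $e^{U_1^\nu}$ for a measure $\nu$ with an atom at $0$. Such a measure is balanced, and Theorem~\ref{t:main} applies.
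\end{proof}

Some admissible potentials are explicit. The measure $\nu=\delta_0$ gives the density $\frac12\cos x$ on $(-\pi/2,\pi/2)$, for which $E_n=\cos^{-2}x$ for all $n$.

For examples on $\R$, let $\Phi$ be the standard Gaussian distribution function, take $c>0$, and put
\[
k(y)=c\,\Phi(y)+c^{-1}(1-\Phi(y)),\qquad x=\int_0^y\frac{dr}{k(r)},\qquad V(x)=\log\frac{k(y)}{\Phi'(y)}.
\]
Then $e^{-V}dx=k^{-2}d\Phi$ has mass one, $V''=k^2$, and $e^V\frac{d}{dx}(1/k)$ is constant. So \eqref{e:E} gives $E_n=nV''$ for all $n$, although $\mu$ is Gaussian only for $c=1$.

\end{document}
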